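\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\allowdisplaybreaks

\title{Arbitrarily Many Holes in the Quadratic Numerical Range\\ and the Convergence of GMRES}
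\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The quadratic numerical range of a matrix is shown to admit any prescribed number of holes, and that of a bounded operator infinitely many. An exact count is given for matrices with a $1\times1$ diagonal block. Nevertheless, if both diagonal blocks have size at least two, the norm is at most one and the quadratic numerical range has distance at least $\delta>0$ from the origin, then GMRES converges at a rate independent of the dimension, even if the origin lies in a hole. Under these assumptions the worst-case number of steps needed to reduce the residual by a factor of four is $\exp(\Theta(\delta^{-1}\log\delta^{-1}))$ as $\delta\to0$.
\end{abstract}

\section{Introduction}

A set that encloses the eigenvalues of a matrix is most useful when something is known about its shape. The shape decides whether the set can be recovered from its outer boundary, and whether there are polynomials that are small on it and equal to one at the origin. The second question governs the convergence of Krylov subspace methods.

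For the numerical range
\[
W(\A)=\{\langle \A z,z\rangle \mid \norm z=1\}
\]
of $\A\in\C^{n\times n}$ both questions are settled by convexity. The set is computed from its supporting lines \cite{Johnson}. If $\norm\A\le1$ and $\dist(0,W(\A))\ge\delta>0$, then Elman's bound \cite{EES} states that $m$ steps of GMRES multiply the residual norm by at most $(1-\delta^2)^{m/2}$, whatever the dimension.

The quadratic numerical range (QNR) $W^2(\A)$ of Langer and Tretter \cite{LT} is a smaller enclosure attached to a $2\times2$ block structure of $\A$. It has at most two components and need not be convex, see \cite{LMMT,Tretter}. Jacob, Vorberg and Wyss \cite{JVW} compute it by following curves of simple eigenvalues of $2\times2$ compressions towards the boundary. This raises the question of how many boundary curves there can be. The recent preprint \cite{Holes} shows that the QNR can have a hole; for instance, it can be the unit circle. There it is also proved that the number of holes of the block numerical range can grow with the number of blocks and, for \emph{three} blocks, with the dimension. We are not aware of a corresponding result for two blocks.

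Frommer, Jacob, Kahl, Wyss and Zwaan \cite{FJKWZ} designed Krylov type methods for the case $0\notin W^2(\A)$. They proved existence of the iterates and finite termination, and pointed out that stronger results appear hard to obtain. Chen and Greif \cite{ChenGreif} bound GMRES in certain cases with $0\in W(\A)$, under a condition ensuring that their enclosure does not surround the origin. The QNR can surround the origin, so that polynomial approximation on this set is of no use in general.

We prove two main results. First, the number of holes is unbounded already for two blocks. For every $g\ge0$ there is an explicit matrix on $\C^{g+2}\oplus\C$ whose QNR has exactly $g$ holes (Theorem~\ref{thm:exact}). At least $g$ holes occur on $\C^{n_1}\oplus\C^{n_2}$ for all $n_1\ge g+3$ and $n_2\ge2$, and infinitely many on $\ell^2\oplus\C^2$ (Theorem~\ref{thm:many}). In all these examples the diagonal blocks are diagonal and the off-diagonal blocks have rank one.

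Second, the QNR obeys an analogue of Elman's bound in spite of its holes. Suppose that both diagonal blocks have size at least two, $\norm\A\le1$ and $\dist(0,W^2(\A))\ge\delta>0$. Then
\begin{equation}\label{eq:main}
\min_{\deg p\le m,\ p(0)=1}\norm{p(\A)}\le (2/\delta)^{C_0}\exp\bigl(-m\,(\delta/2)^{C_0/\delta}\bigr)
\end{equation}
with an absolute constant $C_0$ (Theorem~\ref{thm:gmres}). The rate is very slow for small $\delta$, but it is optimal up to the value of $C_0$, including the logarithm hidden in $\delta^{1/\delta}$ (Theorem~\ref{thm:lower}). For three blocks no dimension-free bound exists. The proof also strengthens the spectral inclusion theorem: for a bounded operator with blocks of dimension at least two, the closure of the QNR contains the polynomially convex hull of the spectrum.

In Section~\ref{sec:count} we collect the known facts that we need and count the holes when one block is scalar. Section~\ref{sec:holes} contains the constructions. The bound \eqref{eq:main} is proved in Section~\ref{sec:gmres} and its sharpness in Section~\ref{sec:sharp}. The last two sections do not depend on the results about holes.

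Our notation is as follows. Scalar products are linear in the first argument, $\norm\cdot$ is the Euclidean norm or the induced operator norm, and $\Re T=(T+T^*)/2$. We write $\sigma(T)$ for the spectrum, $e_1$ for the first standard basis vector and $B_r(\lambda)$ for the open disc of radius $r$ about $\lambda$. A \emph{hole} of a bounded set $K\subset\C$ is a bounded component of $\C\setminus\overline K$. The symbols $c_0,C_0,C_1,\dots$ denote positive absolute constants.

\section{The Quadratic Numerical Range and its double points}\label{sec:count}

Let $\HH=\HH_1\oplus\HH_2$ with $n_k=\dim\HH_k$, and let
\[
\A=\begin{bmatrix}A&B\\C&D\end{bmatrix}
\]
be a linear operator on $\HH$. The dimensions are finite unless stated otherwise.

\begin{defi}
For unit vectors $x\in\HH_1$ and $y\in\HH_2$ put
\[
M_{x,y}=\begin{bmatrix}\langle Ax,x\rangle&\langle By,x\rangle\\ \langle Cx,y\rangle&\langle Dy,y\rangle\end{bmatrix}.
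\]
The \emph{quadratic numerical range} $W^2(\A)$ is the union of the sets $\sigma(M_{x,y})$. If $\HH_1$ or $\HH_2$ is $\{0\}$, we set $W^2(\A)=W(\A)$.
\end{defi}

The following facts hold for bounded operators on Hilbert spaces, see \cite{LMMT} and \cite[Chapter~1]{Tretter}. In the degenerate case of our convention they reduce to standard properties of the numerical range.

\begin{prop}\label{prop:known}
\begin{enumerate}
\item[(a)] The closure of $W^2(\A)$ contains $\sigma(\A)$ and has at most two components.
\item[(b)] Outside this closure, $\norm{(\A-\lambda)^{-1}}\le(\norm\A+|\lambda|)/\dist(\lambda,W^2(\A))^2$.
\item[(c)] If $n_1,n_2\ge2$, then $W^2(\A)$ contains $W(A)$, $W(D)$ and the QNR of the compression of $\A$ to any closed subspace $\HH_1'\oplus\HH_2'$ with $\HH_k'\subset\HH_k$.
\end{enumerate}
\end{prop}

For the rest of this section let $n_2=1$ and $D=d\in\C$. The characteristic polynomial of $M_{x,y}$ is then
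\begin{equation}\label{eq:fx}
f_x(\lambda)=\bigl\langle\bigl((d-\lambda)(A-\lambda)-BC\bigr)x,x\bigr\rangle .
\end{equation}

\begin{defi}
Let $\PP$ be the convex hull of $\{f_x\mid\norm x=1\}$ in the space of monic quadratic polynomials. The set of \emph{double points} of $\A$ is
\[
E=\{\tau\in\C\mid \text{the polynomial }(\lambda-\tau)^2\text{ belongs to }\PP\}.
\]
\end{defi}

\begin{theo}\label{thm:count}
Let $\A$ be a matrix with $n_2=1$. If $E$ is empty, then $W^2(\A)$ has two components and no hole. If $E$ has $k\ge1$ components, then $W^2(\A)$ is connected and has exactly $k-1$ holes.
\end{theo}

\begin{proof}
For fixed $\lambda$ the values \eqref{eq:fx} form a convex set, by the Toeplitz--Hausdorff theorem. Hence $W^2(\A)$ is the set of all roots of the polynomials in $\PP$. Put
\[
Z=\{(f,\lambda)\in\PP\times\C\mid f(\lambda)=0\}.
\]
The sets $\PP$, $E$, $Z$ and $W^2(\A)$ are compact and semialgebraic, so they are homeomorphic to finite polyhedra. The projection of $Z$ onto $W^2(\A)$ has convex fibres. By the Vietoris--Begle theorem \cite[Section~6.9]{Spanier}, a continuous surjection of compact polyhedra with contractible fibres induces isomorphisms in cohomology. Thus $Z$ and $W^2(\A)$ have the same Betti numbers. By Alexander duality, the Euler characteristic $\chi$ of a compact semialgebraic subset of $\C$ is its number of components minus its number of holes.

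If $E=\varnothing$, then $Z$ is a two-sheeted covering of the convex set $\PP$. It therefore consists of two copies of $\PP$, which gives the first assertion.

Now let $E\neq\varnothing$. Every $f\in\PP$ is joined by a segment in $\PP$ to a fixed polynomial with a double root, and both roots can be followed continuously along this segment. Hence $Z$ is connected. The projection $Z\to\PP$ is one-to-one over a copy of $E$ and two-to-one elsewhere. Additivity of the Euler characteristic of semialgebraic sets \cite[Chapter~4]{vdD} yields
\[
\chi(W^2(\A))=\chi(Z)=2\chi(\PP)-\chi(E)=2-\chi(E).
\]
It remains to show that $E$ has no hole, so that $\chi(E)=k$. The set $\PP$ is an intersection of closed real half-spaces, and a real affine function of the coefficients $(-2\tau,\tau^2)$ is harmonic in $\tau$. So $E$ is an intersection of sets $\{h\le0\}$ with $h$ harmonic on $\C$. By the maximum principle all these inequalities would hold in a hole of $E$, which is a contradiction.
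\end{proof}

\section{Arbitrarily Many Holes}\label{sec:holes}

\subsection{A Scalar Block}

In view of Theorem~\ref{thm:count} we only have to produce many isolated double points. We obtain them by inscribing a polygon in a hyperbola.

\begin{theo}\label{thm:exact}
Let $g\ge0$ and $a_k=k+\iu(1-\sqrt{1+k^2})$ for $k=0,\dots,g$. The QNR of
\[
\A=\left[\begin{array}{cccc|c}
2\iu&&&&-1\\
&a_0&&&0\\
&&\ddots&&\vdots\\
&&&a_g&0\\ \hline
1&0&\cdots&0&0
\end{array}\right]
\]
with respect to $\C^{g+2}\oplus\C$ is connected and has exactly $g$ holes.
\end{theo}

\begin{proof}
By \eqref{eq:fx}, with $p=|x_1|^2$, the set $\PP$ consists of the polynomials
\[
\lambda^2-\bigl(2\iu p+(1-p)w\bigr)\lambda+p,\qquad p\in[0,1],\quad w\in\conv\{a_0,\dots,a_g\}.
\]
Such a polynomial equals $(\lambda-\tau)^2$ if and only if $p=\tau^2$ and $2\tau=2\iu\tau^2+(1-\tau^2)w$. The first equation forces $\tau\in[-1,1]$ and the second excludes $\tau=\pm1$. With $u=2\tau/(1-\tau^2)$, which maps $(-1,1)$ bijectively onto $\R$, the second equation becomes
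\[
w=u+\iu\bigl(1-\sqrt{1+u^2}\bigr).
\]
This is the graph of a strictly concave function, and the $a_k$ lie on it. Their convex hull therefore meets the graph only in $a_0,\dots,a_g$. Hence $E$ consists of $g+1$ points, and Theorem~\ref{thm:count} applies.
\end{proof}

\subsection{Larger Blocks}

If $n_1,n_2\ge2$, the convexity used above is no longer available, and we exhibit the holes directly. For $\Im\mu>0$ we consider the open convex sector
\[
S_\mu=\{\xi\in\C\setminus\{0\}\mid0<\arg\xi<\arg\mu\}.
\]

\begin{lemma}\label{lem:sector}
Let $\Im\mu>0$ and $\xi,\zeta\in S_\mu$. Then for all $p,q\in[0,1]$
\begin{equation}\label{eq:bilinear}
\bigl(p-(1-p)\xi\bigr)\bigl(q-(1-q)\zeta\bigr)-pq(1-\mu)\neq0 .
\end{equation}
\end{lemma}

\begin{proof}
The first two factors are nonzero because $\xi,\zeta\notin\R$. This settles the case $pq=0$. Otherwise put $s=(1-p)/p$ and $t=(1-q)/q$. If the expression vanished, then $(1-s\xi)(1-t\zeta)=1-\mu$, that is,
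\[
t\zeta=\frac{\mu-s\xi}{1-s\xi}.
\]
The numerator is nonzero with argument in $[\arg\mu,\arg\xi+\pi)$, and the denominator has argument in $(\arg\xi-\pi,0]$. So the quotient is nonzero with argument in $[\arg\mu,2\pi)$. This contradicts $t\zeta\in S_\mu\cup\{0\}$.
\end{proof}

\begin{theo}\label{thm:many}
For all $g\ge1$, $n_1\ge g+3$ and $n_2\ge2$ there is a matrix on $\C^{n_1}\oplus\C^{n_2}$ whose QNR has at least $g$ holes. There is a bounded operator on $\ell^2\oplus\C^2$ whose QNR has infinitely many holes.
\end{theo}

\begin{proof}
\emph{Step 1: the operator.} The real function
\[
\kappa(u)=u+\tfrac12(2-u)(1+u^2)
\]
satisfies $\kappa(1)=2$, $\kappa'(1)=1$ and $\kappa''(1)=-1$. For real $t$ near $1$ put
\[
w(t)=t-\frac{\kappa(t)+\iu}{\kappa'(t)},\qquad\text{so that } w(1)=-1-\iu .
\]
Let $T$ be a finite or countable compact subset of a small interval about $1$, to be fixed below, and define
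\[
A=\diag\bigl(2,\,0,\,(w(t))_{t\in T}\bigr),\qquad D=\diag(\iu,\,5-2\iu),\qquad B=2e_1e_1^*,\qquad C=e_1e_1^* .
\]
For unit vectors $x,y$ let $p=|x_1|^2$ and $q=|y_1|^2$. Then $\langle By,x\rangle\langle Cx,y\rangle=2pq$ and $\langle Ax,x\rangle=2p+(1-p)w$ with $w\in\conv(\{0\}\cup w(T))$. All such triples $(p,q,w)$ occur. For $\lambda$ near $1$, the quotient of $\det(M_{x,y}-\lambda)$ by $(2-\lambda)(\iu-\lambda)$ is the left-hand side of \eqref{eq:bilinear} with
\[
\mu(\lambda)=1-\frac2{(2-\lambda)(\iu-\lambda)},\qquad
\xi_w(\lambda)=\frac{\lambda-w}{2-\lambda},\qquad
\zeta(\lambda)=\frac{\lambda-5+2\iu}{\iu-\lambda}.
\]
Taking $q=0$ or $q=1$ and a suitable $p$, we see that
\begin{equation}\label{eq:inside}
\lambda\in W^2(\A)\quad\text{if}\quad \xi_0(\lambda)>0\quad\text{or}\quad \varphi_t(\lambda)\coloneqq\frac{\mu(\lambda)}{\xi_{w(t)}(\lambda)}>0\ \text{ for some }t\in T .
\end{equation}

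\emph{Step 2: a family of curves touching the real axis.} We have
\[
\varphi_t(\lambda)=\frac{2-\lambda-2/(\iu-\lambda)}{\lambda-w(t)},
\]
and direct computation gives
\[
\mu(1)=\xi_{w(1)}(1)=2+\iu,\quad \zeta(1)=3+\iu,\quad \xi_0(1)=1,\quad \varphi_1(1)=1,\quad \varphi_1'(1)=-1 .
\]
Moreover, $\Im\xi_0(\lambda)$ has the sign of $\Im\lambda$. Hence there is $\eps>0$ such that the following holds for $|t-1|\le\eps$ and $\lambda=u+\iu v$ with $|u-1|\le\eps$ and $0\le v\le\eps$:
\begin{gather*}
\kappa''(t)<0<\kappa'(t),\qquad \Re\varphi_t'(\lambda)<0<\Re\varphi_t(\lambda),\qquad \Im\mu(\lambda)>0,\qquad \Im\xi_{w(t)}(\lambda)>0,\\
\zeta(\lambda)\in S_{\mu(\lambda)},\qquad\text{and}\qquad \xi_0(\lambda)\in S_{\mu(\lambda)}\ \text{ if }v>0 .
\end{gather*}
In particular, $\Im\varphi_t(u+\iu v)$ is strictly decreasing in $v$. On the real axis,
\[
\varphi_t(u)=\frac{2\kappa'(t)}{1+u^2}\cdot\frac{\kappa(u)+\iu}{\kappa(t)+\kappa'(t)(u-t)+\iu}.
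\]
So $\Im\varphi_t(u)$ has the sign of $\kappa(t)+\kappa'(t)(u-t)-\kappa(u)$. By strict concavity it is positive for $u\ne t$ and zero for $u=t$.

It follows that $\Im\varphi_1(1+\iu\eps)<0$. Choose a compact interval $J\subset[1-\eps,1+\eps]$ with $1$ in its interior such that $\Im\varphi_t(u+\iu\eps)<0$ for all $t,u\in J$. For these $t,u$ there is a unique $v(t,u)\in[0,\eps)$ with $\Im\varphi_t(u+\iu v(t,u))=0$. The function $v(t,u)$ is continuous and vanishes exactly for $u=t$.

\emph{Step 3: the holes.} Let $T\subset J$ and put $V(u)=\min_{t\in T}v(t,u)$. This is a continuous function on $J$ with zero set $T$. For consecutive elements $t'<t''$ of $T$ consider the bounded domain
\[
U=\{u+\iu v\mid t'<u<t'',\ 0<v<V(u)\}.
\]
By \eqref{eq:inside}, $\partial U\subset W^2(\A)$. If $\lambda\in U$, then $\Im\varphi_t(\lambda)>0$ for all $t\in T$, which means that $\xi_{w(t)}(\lambda)\in S_{\mu(\lambda)}$. The same holds for $\xi_0(\lambda)$. Since $\xi_w$ is affine in $w$, we get $\xi_w(\lambda)\in S_{\mu(\lambda)}$ for every $w\in\conv(\{0\}\cup w(T))$. Lemma~\ref{lem:sector} shows that $\lambda\notin W^2(\A)$. Thus $U$ is a hole.

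A set $T$ of $g+1$ points gives at least $g$ holes on $\C^{g+3}\oplus\C^2$. Repeating the diagonal entries $0$ and $5-2\iu$ increases $n_1$ and $n_2$ without changing the QNR. A strictly monotone sequence together with its limit gives infinitely many holes.
\end{proof}

\begin{remark}
Theorems~\ref{thm:count} and \ref{thm:exact} list all possibilities for matrices with $n_2=1$: two components and no hole, or one component and any number of holes. We do not know whether a disconnected QNR can have a hole when $n_1,n_2\ge2$.
\end{remark}

\section{A Dimension-Free Bound for GMRES}\label{sec:gmres}

After $m$ steps with initial residual $r_0$, GMRES has residual norm $\min\norm{p(\A)r_0}$, where $p$ runs through the polynomials of degree at most $m$ with $p(0)=1$. We estimate this quantity under the assumptions
\begin{equation}\label{eq:ass}
n_1,n_2\ge2,\qquad \norm\A\le1,\qquad \dist(0,W^2(\A))\ge\delta>0,
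\end{equation}
which imply $\delta\le1$. The idea is that removing at most eight dimensions opens a channel from the origin to infinity. Along this channel the smallness of the tail of the Neumann series is transported back to the origin.

\subsection{Escaping along Rays}

Let $S^3$ be the unit sphere of $\C^2$. For $\omega=(\alpha,\beta)\in S^3$ put $\Delta_\omega=\diag(\alpha I,\beta I)$, and for $z=(z_1,z_2)\in\HH$ put
\[
Q(z)=(Q_1(z),Q_2(z))=\bigl(\langle Az_1+Bz_2,z_1\rangle,\ \langle Cz_1+Dz_2,z_2\rangle\bigr).
\]
Then $\langle\Delta_\omega\A z,z\rangle=\alpha Q_1(z)+\beta Q_2(z)$. Spectral enclosures obtained from multipliers are studied and compared with the QNR by B\"ogli and Marletta \cite{BM}. For every $\omega$ we fix a unimodular number $\nu(\omega)$ with $\Re(\alpha\nu(\omega))\le0$ and $\Re(\beta\nu(\omega))\le0$. It exists because two closed half-circles of the unit circle always meet.

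\begin{lemma}\label{lem:ray}
Let $\A$ be any block matrix with $\Re(\Delta_\omega(\A-\lambda_0))\ge\eta>0$. Then the ray $\lambda_0+[0,\infty)\nu(\omega)$ has distance at least $\eta$ from $W^2(\A)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be an eigenvalue of $M_{x,y}$ with unit eigenvector $(s_1,s_2)$. The unit vector $z=(s_1x,s_2y)$ satisfies $\langle\Delta_\omega(\A-\lambda)z,z\rangle=0$. Such a $z$ also exists for $\lambda\in W^2(\A)$ if one of the two spaces is trivial. For $t\ge0$ we obtain
\[
\eta\le\Re\bigl((\lambda-\lambda_0)\langle\Delta_\omega z,z\rangle\bigr)
\le\Re\bigl((\lambda-\lambda_0-t\nu(\omega))\langle\Delta_\omega z,z\rangle\bigr)
\le|\lambda-\lambda_0-t\nu(\omega)|. \qedhere
\]
\end{proof}

No such multiplier exists for a point in a hole. However, a single vector is the only obstruction. The topological argument for this is of a kind familiar from the theory of quadratic maps, see \cite{Agrachev,GJK} and, for three real forms, \cite{BD}. We need a quantitative version.

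\begin{lemma}\label{lem:index}
Assume \eqref{eq:ass} and put $\rho=\delta^3/4$. There is $\omega\in S^3$ such that $\Re(\Delta_\omega\A)$ has at most one eigenvalue below $\rho$, counted with multiplicity.
\end{lemma}

\begin{proof}
We first show that $\norm{Q(z)}\ge\rho$ for $\norm z=1$. Write $z=(sx,ty)$ with unit vectors $x,y$ and $s,t\ge0$. By symmetry let $s\ge t$. If $t\le\delta/4$, then $|\langle Ax,x\rangle|\ge\delta$ from Proposition~\ref{prop:known}(c) gives
\[
|Q_1(z)|\ge s^2\delta-st\ge\delta/4\ge\rho .
\]
If $t>\delta/4$, we use $Q(z)^{\mathsf T}=\diag(s,t)M_{x,y}(s,t)^{\mathsf T}$. Since $|\det M_{x,y}|\ge\delta^2$ and $\norm{M_{x,y}}\le1$, the smallest singular value of $M_{x,y}$ is at least $\delta^2$. Hence $\norm{Q(z)}\ge t\delta^2\ge\rho$.

Suppose that the lemma fails. Then the positive part $P(\omega)$ of $\rho-\Re(\Delta_\omega\A)$ has rank at least two for every $\omega\in S^3$. The map $P$ is continuous and semialgebraic. With $n=n_1+n_2$, the set $\{(\omega,h)\mid P(\omega)h=0\}$ has real dimension at most $3+2(n-2)<2n$. So there is $h\in\HH$ with $P(\omega)h\neq0$ for all $\omega$. The unit vectors $z(\omega)=P(\omega)h/\norm{P(\omega)h}$ satisfy
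\begin{equation}\label{eq:section}
\Re\langle\Delta_\omega\A z(\omega),z(\omega)\rangle<\rho,\qquad\omega\in S^3 .
\end{equation}
The unit sphere of $\HH$ has dimension $2n-1>3$. Therefore $z$ extends to a continuous map from the closed unit ball of $\C^2$ into this sphere. By Brouwer's theorem the map $\omega\mapsto\overline{Q(z(\omega))}/\norm{Q(z(\omega))}$ has a fixed point, which lies on $S^3$. At this point the left-hand side of \eqref{eq:section} equals $\norm{Q(z(\omega))}\ge\rho$, a contradiction.
\end{proof}

\begin{remark}
Replace the blocks of an arbitrary block matrix by $A\oplus A$, $B\oplus B$, $C\oplus C$ and $D\oplus D$. Then all eigenvalues in Lemma~\ref{lem:index} have even multiplicity. After shifting and scaling, Lemmas~\ref{lem:ray} and \ref{lem:index} show that the complement of the QNR of the doubled matrix is a union of rays. Thus doubling removes all holes.
\end{remark}

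A single ray only gives a channel of width of order $\delta^3$. To obtain the sharp rate we use the space between four rays, together with the fact that a QNR has at most two components.

\begin{prop}\label{prop:channel}
Assume \eqref{eq:ass} and put $\eta=\delta^3/128$. There are a compression $\A'$ of $\A$ to a subspace $\HH'=\HH_1'\oplus\HH_2'$ of codimension at most $8$ and a polygonal path $\Gamma\subset B_9(0)$ from $0$ to a point of modulus at least $4$ such that $r(\lambda)=\min\{1,\dist(\lambda,W^2(\A'))\}$ satisfies
\[
r\ge\eta\ \text{ on }\Gamma\qquad\text{and}\qquad\int_\Gamma\frac{|\dd\lambda|}{r(\lambda)}\le\frac{C_1}\delta\log\frac2\delta .
\]
\end{prop}

\begin{proof}
\emph{Step 1: four rays.} Let $\lambda_1,\dots,\lambda_{25}$ be the vertices of a regular polygon inscribed in the circle $|\lambda|=\delta/10$. There is an absolute constant $c_0$ such that no line passes within distance $c_0\delta$ of three of them. The matrices $(\A-\lambda_j)/2$ satisfy \eqref{eq:ass} with $\delta/4$ in place of $\delta$. Lemma~\ref{lem:index} therefore gives $\omega_j\in S^3$ and vectors $h_j$ with
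\[
\Re\langle\Delta_{\omega_j}(\A-\lambda_j)z,z\rangle\ge\eta\norm z^2\qquad\text{for all }z\perp h_j .
\]
At least seven of the directions $\nu_j=\nu(\omega_j)$ lie in a common quarter of the unit circle. After a rotation of the plane these satisfy $|\arg\nu_j|\le\pi/4$. Each line $\lambda_j+\R\nu_j$ passes within $c_0\delta$ of at most one other vertex. We can thus pick four of the seven indices successively, and rename them $1,\dots,4$, so that $\dist(\lambda_j,\lambda_i+\R\nu_i)\ge c_0\delta$ for $i<j$.

Write the four lines as graphs $\{u+\iu\ell_j(u)\mid u\in\R\}$ of affine functions. Then $|\ell_j'|\le1$, $|\ell_j(0)|\le\delta/5$ and
\begin{equation}\label{eq:sep}
|(\ell_i-\ell_j)(\Re\lambda_j)|\ge c_0\delta\qquad\text{for }i<j .
\end{equation}
Let $\HH_k'$ consist of the vectors in $\HH_k$ orthogonal to $h_1,\dots,h_4$, and let $K=W^2(\A')$. By Proposition~\ref{prop:known}(c), $K$ does not meet $B_\delta(0)$. By Lemma~\ref{lem:ray}, it has distance at least $\eta$ from the rays $\lambda_j+[0,\infty)\nu_j$. The set
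\[
G=\iu[-\delta/5,\delta/5]\cup\bigcup_{j=1}^4\{u+\iu\ell_j(u)\mid u\ge0\}
\]
is contained in the union of these rays and the closure of $B_{\delta/5}(0)$. Hence every point of $G$ has distance at least $\eta$ from $K$.

\emph{Step 2: an empty channel.} Let $v_1(u)\le\dots\le v_4(u)$ be the numbers $\ell_j(u)$ in increasing order. The functions $v_k$ are piecewise affine and $1$-Lipschitz. The three open sets
\[
U_k=\{u+\iu v\mid u>0,\ v_k(u)<v<v_{k+1}(u)\},\qquad k=1,2,3,
\]
are disjoint and have their boundaries in $G$. So each $K\cap U_k$ is open and closed in $K$. As $K$ has at most two components, $K\cap U_k=\varnothing$ for some $k$. For this $k$ put
\[
b(u)=v_{k+1}(u)-v_k(u),\qquad \gamma(u)=u+\tfrac\iu2\bigl(v_k(u)+v_{k+1}(u)\bigr),\qquad 0\le u\le4 .
\]
We claim that
\begin{equation}\label{eq:clear}
\dist(\gamma(u),K)\ge\max\{\eta,b(u)/4\}.
\end{equation}
Every segment from $\gamma(u)$ to $K$ meets $G$, which gives the bound $\eta$. Next consider the open disc of radius $b(u)/4$ about $\gamma(u)$. If $u\ge b(u)/4$, it lies in $U_k$ by the Lipschitz bound. If $u<b(u)/4$, then $b(u)\le2\delta/5+2u$ implies $b(u)<4\delta/5$, $u<\delta/5$ and $|\gamma(u)|<3\delta/5$. In this case the disc lies in $B_\delta(0)$. In both cases it misses $K$, and \eqref{eq:clear} follows.

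\emph{Step 3: the integral.} Let $\Gamma$ be the segment from $0$ to $\gamma(0)$ followed by $\gamma$. The segment has length at most $\delta/5$, and $r\ge4\delta/5$ on it. Further, $|\gamma'|\le\sqrt2$, and $b(u)$ is always one of the six numbers $|\ell_i(u)-\ell_j(u)|$. By \eqref{eq:clear} it suffices to estimate
\[
\int_0^4\frac{\dd u}{\max\{\eta,|\ell(u)|/4\}}\qquad\text{for }\ell=\ell_i-\ell_j,\ i<j .
\]
If $|\ell'|\le c_0\delta/10$, then \eqref{eq:sep} gives $|\ell|\ge c_0\delta/2$ on $[0,4]$, and the integral is at most $32/(c_0\delta)$. Otherwise the substitution $s=\ell(u)$ bounds it by
\[
\frac{10}{c_0\delta}\int_{-9}^{9}\frac{\dd s}{\max\{\eta,|s|/4\}}=\frac{80}{c_0\delta}\Bigl(1+\log\frac9{4\eta}\Bigr).
\]
Since $\eta=\delta^3/128$, the assertion follows.
\end{proof}

\subsection{Propagation of Smallness}

The matrix $\A$ itself may have eigenvalues in the channel. We cancel them by a determinant of size at most eight, in the spirit of the treatment of resolvents as meromorphic functions in \cite{Nevanlinna}.

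\begin{theo}\label{thm:gmres}
There is an absolute constant $C_0$ such that for every matrix satisfying \eqref{eq:ass} and every $m\ge1$ there is a polynomial $p$ of degree at most $m$ with $p(0)=1$ and
\[
\norm{p(\A)}\le(2/\delta)^{C_0}\exp\bigl(-m\,(\delta/2)^{C_0/\delta}\bigr).
\]
\end{theo}

\begin{proof}
Let $d_m$ be the distance in operator norm from $\A^{-1}$ to the span of $I,\A,\dots,\A^{m-1}$. If $q(\A)$ is a best approximation, then $p(\lambda)=1-\lambda q(\lambda)$ satisfies $\norm{p(\A)}\le d_m$. So it suffices to bound $d_m$. By the Hahn--Banach theorem there is a linear functional $\Lambda$ of norm at most one with $\Lambda(\A^{-1})=d_m$ and $\Lambda(\A^j)=0$ for $0\le j<m$. The Neumann series gives
\begin{equation}\label{eq:tail}
\bigl|\Lambda\bigl((\A-\lambda)^{-1}\bigr)\bigr|\le\sum_{j\ge m}|\lambda|^{-j-1}\le2^{-m},\qquad|\lambda|\ge2 .
\end{equation}

Take $\A'$, $\Gamma$ and $r$ from Proposition~\ref{prop:channel}. Starting at $\zeta_0=0$, obtain $\zeta_{k+1}$ by moving from $\zeta_k$ along $\Gamma$ through the arc length $r_k/20$, where $r_k=r(\zeta_k)$. Stop at the endpoint $\zeta_N$, allowing the last step to be shorter. Since $r$ is $1$-Lipschitz, each full step contributes at least $1/21$ to $\int_\Gamma|\dd\lambda|/r$. Thus
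\begin{equation}\label{eq:N}
N\le1+\frac{21C_1}{\delta}\log\frac2\delta .
\end{equation}
Let $\Omega$ be the union of the discs $B_{r_k/2}(\zeta_k)$. By Proposition~\ref{prop:known}(b), the resolvent $R(\lambda)=(\A'-\lambda)^{-1}$ is holomorphic on $\Omega$ with norm at most $44/\eta^2$.

With respect to $\HH=\HH'\oplus(\HH')^\perp$ write $\A=\left[\begin{smallmatrix}\A'&X\\Y&Z\end{smallmatrix}\right]$. The Schur complement $S(\lambda)=Z-\lambda-YR(\lambda)X$ has size at most $8$, and wherever it is invertible,
\begin{equation}\label{eq:schur}
(\A-\lambda)^{-1}=\begin{bmatrix}R(\lambda)&0\\0&0\end{bmatrix}
+\begin{bmatrix}-R(\lambda)X\\I\end{bmatrix}S(\lambda)^{-1}\begin{bmatrix}-YR(\lambda)&I\end{bmatrix}.
\end{equation}
Multiplication by $\det S(\lambda)$ replaces $S(\lambda)^{-1}$ by the adjugate of $S(\lambda)$. Hence
\[
F(\lambda)=\det S(\lambda)\;\Lambda\bigl((\A-\lambda)^{-1}\bigr)
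\]
extends holomorphically to $\Omega$, and both $|F|$ and $|\det S|$ are bounded there by $L=(2/\delta)^{C_2}$. By \eqref{eq:schur}, $S(0)^{-1}$ is a corner block of $\A^{-1}$, and $\norm{\A^{-1}}\le\delta^{-2}$. Therefore $|\det S(0)|\ge\delta^{16}$.

Let $\mu_k$ be the supremum of $|F|/L$ over $B_{r_k/8}(\zeta_k)$. From \eqref{eq:tail} we have $\mu_N\le2^{-m}$. Since $r_{k+1}\ge\frac{19}{20}r_k$, the disc $B_{r_k/8}(\zeta_k)$ is contained in $B_{r_{k+1}/4}(\zeta_{k+1})$. Hadamard's three circles theorem about $\zeta_{k+1}$, with radii $r_{k+1}/8$, $r_{k+1}/4$ and $r_{k+1}/2$, gives $\mu_k\le\mu_{k+1}^{1/2}$. Consequently
\[
d_m\le\delta^{-16}|F(0)|\le\delta^{-16}L\,\mu_0\le\delta^{-16}L\,2^{-m2^{-N}},
\]
and \eqref{eq:N} completes the proof.
\end{proof}

\begin{remark}
The theorem also gives a rate for the method QFOM of \cite{FJKWZ}. Its $m$th correction is the Galerkin approximation from a space $V_1\oplus V_2$, with $V_k\subset\HH_k$, that contains the $m$th Krylov space. Under \eqref{eq:ass} the compression of $\A$ to this space has an inverse of norm at most $\delta^{-2}$, by Proposition~\ref{prop:known}. The Galerkin error is therefore at most $1+\delta^{-2}$ times the error of best approximation, and hence at most $(1+\delta^{-2})\norm{p(\A)}$ times the initial error.
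\end{remark}

\begin{cor}\label{cor:hull}
Theorem~\ref{thm:gmres} holds for bounded operators satisfying \eqref{eq:ass} on Hilbert spaces of any dimension. In particular, for every bounded $\A$ with $n_1,n_2\ge2$, the closure of $W^2(\A)$ contains $\sigma(\A)$ together with all holes of $\sigma(\A)$.
\end{cor}

\begin{proof}
For finite-dimensional subspaces $V_k\subset\HH_k$ of dimension at least two, consider the set of all $\omega\in S^3$ for which the compression of $\Re(\Delta_\omega\A)$ to $V_1\oplus V_2$ has at most one eigenvalue below $\rho$. These sets are compact, they are nonempty by Lemma~\ref{lem:index}, and they decrease as the $V_k$ grow. So they have a common element $\omega$. For this $\omega$ the spectral subspace of $\Re(\Delta_\omega\A)$ for $(-\infty,\rho)$ has dimension at most one. This replaces Lemma~\ref{lem:index}. The remaining proofs apply unchanged, with $K$ the closure of $W^2(\A')$.

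Now let $\lambda$ lie outside the closure of $W^2(\A)$. After shifting and scaling we obtain a polynomial $p$ with $p(\lambda)=1$ and $|p|\le\norm{p(\A)}<1$ on $\sigma(\A)$. By the maximum principle, $\lambda$ lies neither in $\sigma(\A)$ nor in one of its holes.
\end{proof}

\section{Sharpness of the Bound}\label{sec:sharp}

The logarithm in Proposition~\ref{prop:channel} comes from the possibility that the rays cross. This is not an artefact of the proof. We construct matrices whose eigenvalues line a funnel of width of order $\delta$ that is closed at the back and has an exit of width of order $\delta^2$.

\begin{theo}\label{thm:lower}
For every sufficiently small $\delta>0$ and every $m\ge1$ there are a matrix $\A$ satisfying \eqref{eq:ass} and a unit vector $r_0$ such that
\[
\norm{p(\A)r_0}\ge\tfrac12\exp\bigl(-m\,\delta^{1/(20\delta)}\bigr)
\]
for all polynomials $p$ of degree at most $m$ with $p(0)=1$.
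\end{theo}

\begin{proof}
\emph{Step 1: the matrix.} Put $\eps=16\delta$ and consider the trapezoid
\[
\Theta=\{\iu+t(s-\iu)\mid 200\eps\le t\le2,\ -\eps\le s\le\eps\},
\]
which contains $0$. Let $\Sigma_\pm$ be its sides $s=\pm\eps$, let $\Sigma_0$ be its side $t=2$, and put $\Sigma=\Sigma_+\cup\Sigma_-\cup\Sigma_0$. Choose a finite set $\Phi\subset\Sigma$, with at least two points in $\Sigma_0$, so dense that
\[
\max_\Phi|p|\ge\tfrac12\max_\Sigma|p|
\]
for all polynomials of degree at most $m$. Let $\A_0$ be the orthogonal sum of one block for each $c\in\Phi$. If $c\in\Sigma_0$, the block is
\[
c+N,\qquad N=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},
\]
with its first coordinate assigned to $\HH_1$ and its second to $\HH_2$. Otherwise it is the $1\times1$ block $c$, assigned to $\HH_1$ if $c\in\Sigma_+$ and to $\HH_2$ if $c\in\Sigma_-$. Then $n_1,n_2\ge2$ and $\norm{\A_0}\le4$. We set $\A=\A_0/4$.

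\emph{Step 2: the QNR.} Let $|\lambda|\le\eps/4$ and $\theta=-\arg(1+\iu\lambda)$. Then $|\sin\theta|\le\eps/4$ and $\e^{\iu\theta}(\iu-\lambda)$ is purely imaginary. Put
\[
\tau=40\eps^2,\qquad\Delta=\e^{\iu\theta}\diag\bigl((1+\iu\tau)I,\,(-1+\iu\tau)I\bigr).
\]
We show block by block that $\Re(\Delta(\A_0-\lambda))$ is positive definite. For $c=\iu+t(s-\iu)\in\Sigma$ the number $\zeta=\e^{\iu\theta}(c-\lambda)$ satisfies $|\zeta|\le2$ and $\Re\zeta=t(s\cos\theta+\sin\theta)$. A scalar block with $c\in\Sigma_\pm$ contributes
\[
\pm\Re\zeta-\tau\Im\zeta\ge t\eps/2-2\tau\ge20\eps^2 .
\]
For $c\in\Sigma_0$ and small $\eps$ we have $|\Re\zeta|\le3\eps$ and $\Im\zeta\le-1/2$. In the orthonormal basis $z_\pm=(1,\pm1)^{\mathsf T}/\sqrt2$ we have $N=2z_+z_-^*$, and the block contributes
\[
\begin{bmatrix}-\tau\Im\zeta&\Re\zeta+\iu\tau\e^{\iu\theta}\\ \Re\zeta-\iu\tau\e^{-\iu\theta}&2\cos\theta-\tau\Im\zeta\end{bmatrix}.
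\]
The diagonal entries are at least $20\eps^2$ and $1$, and the off-diagonal entries have modulus at most $4\eps$. So this matrix is positive definite. As $\Delta$ is a positive multiple of some $\Delta_\omega$, Lemma~\ref{lem:ray} gives $\lambda\notin W^2(\A_0)$. Hence $\dist(0,W^2(\A))\ge\eps/16=\delta$.

\emph{Step 3: polynomials.} Let $p$ have degree at most $m$ and $\max_\Sigma|p|=1$. The set $\Sigma$ contains a segment of length one and $\Theta$ has diameter less than $3$. The Bernstein--Walsh inequality for a segment therefore gives $|p|\le\e^{C_3m}$ on $\Theta$. For $\lambda=\iu+t(s-\iu)\in\Theta$ we have $1+\iu\lambda=t(1+\iu s)$, whose argument lies in $[-\eps,\eps]$. Since $\cos1>1/2$, the harmonic function
\[
h(\lambda)=2\,\Re\biggl[\Bigl(\frac{400\eps}{1+\iu\lambda}\Bigr)^{1/\eps}\biggr]
\]
is positive on $\Theta$ and at least $1$ on the fourth side $t=200\eps$. Thus $\log|p|\le C_3mh$ on $\partial\Theta$. The maximum principle yields, for small $\delta$,
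\[
\log|p(0)|\le2C_3m\,(6400\delta)^{1/(16\delta)}\le m\,\delta^{1/(20\delta)}.
\]
Consequently, every $p$ of degree at most $m$ with $p(0)=1$ satisfies $\max_\Phi|p|\ge\frac12\exp(-m\delta^{1/(20\delta)})$.

The coordinates of the scalar blocks and the vectors $z_+$ span an invariant subspace on which $\A_0$ is normal with spectrum $\Phi$. For a normal matrix $T$ there is a unit vector $r_0$ with $\min_p\norm{p(T)r_0}=\min_p\max_{\sigma(T)}|p|$, both minima being taken over $\deg p\le m$ and $p(0)=1$, see \cite{GG,Joubert}. Scaling $\A_0$ by $1/4$ does not affect these minima, and the theorem follows.
\end{proof}

Theorems~\ref{thm:gmres} and \ref{thm:lower} together determine the order of the logarithm of the worst-case number of steps.

\begin{cor}
Let $m(\delta)$ be the least number of GMRES steps that reduces the residual norm by a factor of at least four, for all matrices of any size satisfying \eqref{eq:ass} and all initial residuals. Then for all sufficiently small $\delta$
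\[
\frac1{21}\,\frac1\delta\log\frac1\delta\le\log m(\delta)\le C_4\,\frac1\delta\log\frac1\delta .
\]
\end{cor}

Finally, the existence of a dimension-free bound is special to two blocks.

\begin{example}
Let $n$ be a multiple of three and let $\A$ be the diagonal matrix of the $n$th roots of unity, split into three blocks of $n/3$ consecutive roots. Its block numerical range, defined as above with $3\times3$ compressions, is the union of the numerical ranges of the three blocks. It has distance at least $1/2$ from the origin, and $\norm\A=1$. For $r_0=n^{-1/2}(1,\dots,1)^{\mathsf T}$ the vectors $r_0,\A r_0,\dots,\A^{n-1}r_0$ are orthonormal. Hence GMRES makes no progress during the first $n-1$ steps.
\end{example}

\end{document}
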